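# Control Questions or Second Opinions? A Cube-Root Law for Scoring Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to assign questions to biased workers when estimating continuous quantities. Once every target item has one label, each remaining answer can go to a control item with a known value, or to a target that someone else has labeled. Both reveal the workers' biases. We determine which is better, optimizing over all assignments. If each worker answers $\ell$ questions, of which $s$ on average are spare, the answer changes at $s=\ell^{1/3}$. For integer $s\le \ell^{1/3}-1$, the unique optimal design spends every spare answer on a control, however large the crowd. For $s\ge \ell^{1/3}+2$ and $\ell\ge1000$, only a vanishing fraction of a large crowd is tested at all. For large $\ell$ the transition occupies the window $|s-\ell^{1/3}|\le 3/8$, inside which every optimal design splits the workers into two populations that are scored in different ways.

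## 1 Introduction

A requester who does not know the workers' biases can compare each worker with the truth, using control items, or with other workers, using shared target items. Liu, Steyvers and Ihler (2013) asked how many of a worker's $\ell$ answers should be controls. For regular assignments they found about $\sqrt\ell$ under a two-stage estimator. Under the joint maximum likelihood estimator, with $n$ targets and equally many workers, they found about $\ell/\sqrt n$. This suggests that controls matter little in large jobs. But does the conclusion survive when labels are scarce and the assignment may be chosen freely? And should all workers be treated alike?

A related choice appears in agricultural trials, between augmented designs, which put check varieties in every block (Federer, 1956), and partially replicated designs (Cullis et al., 2006). Bailey (2012) compares the two for estimating differences between varieties. Mukerjee (2023) and Bailey and Mukerjee (2026) study efficiency within each class. Exact optima are known for dense balanced designs (e.g., Stufken, 1987) and for designs with at most one residual degree of freedom (see Bailey and Cameron, 2013). Closest in spirit is Johnson and Walters (2022), whose rooted resistor networks are our case $\ell=2$. They show that optimal networks move from star-like to more regular shapes, and that disjoint mixtures of constructions can beat both. We borrow this use of mixtures. We know of no earlier result that locates the transition for large budgets.

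This paper shows that the transition occurs at the cube root of the budget, and finds its limiting shape. As a byproduct, for $\ell\ge1000$, the largest average number of controls per worker that is ever optimal for a large crowd is within $2$ of $\ell^{1/3}$.

## 2 Background

There are $n$ targets, $m$ workers and an unlimited supply of control items. We use the bias-only model of Liu et al. (2013), scaled to unit variance:
$$x_{ij}=\mu_i+b_j+\xi_{ij},\qquad \xi_{ij}\sim\mathcal N(0,1)\text{ i.i.d.}$$
A *design* gives each worker $\ell$ distinct items. Let $\partial_i$ be the set of $r_i$ workers who label target $i$, and $\partial_j$ the targets of worker $j$. A target with $r_i=1$ is a *singleton*. Worker $j$ answers $k_j$ controls, and $K=\sum_jk_j$. Put
$$s=\ell-n/m,\qquad L=\ell^{1/3}.$$
Then $ms=K+\sum_i(r_i-1)$, so $s$ is the number of spare answers per worker. We consider identifiable designs, in which every component of the assignment graph contains a worker with a control. This requires $s\ge1$.

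**Joint Estimator.** The information matrix $\Lambda$ of $(\mu,-b)$ is the Laplacian of the target–worker graph, with $k_j$ added to the diagonal at each worker $j$. This is the usual electrical picture of a block design, with the controls grounded (cf. Bailey and Cameron, 2013). The joint estimator has covariance $G=\Lambda^{-1}$. Write $R_i=G_{ii}$ and $T_j=G_{jj}$, and let $g_a$ be column $a$ of $G$ restricted to the targets. The total error is $V=\sum_iR_i$ and the MSE is $V/n$. A design is *optimal* if it minimizes $V$ given $(n,m,\ell)$.

The maximum principle gives $0\le G_{ab}\le\min(G_{aa},G_{bb})$, with $G_{ab}>0$ for adjacent $a,b$. From $\Lambda G=I$ and the row sums of $\Lambda$,
$$r_iG_{ia}=\sum_{j\in\partial_i}G_{ja}+1_{a=i},\qquad \ell G_{ja}=\sum_{i\in\partial_j}G_{ia}+1_{a=j},\qquad \sum_jk_jG_{aj}=1.\tag{1}$$
The worker block of $G$ is $M^{-1}$, and
$$M=\ell I-\sum_i\frac{\mathbf 1_{\partial_i}\mathbf 1_{\partial_i}^\top}{r_i},\qquad R_i=\frac1{r_i}+\frac1{r_i^2}\sum_{j,j'\in\partial_i}G_{jj'}.\tag{2}$$

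**Adaptive Schemes.** No estimator or adaptive assignment has a smaller worst-case error than the joint estimator on an optimal design. Indeed, under the prior $\mathcal N(0,\lambda^{-1}I)$ the posterior covariance is $(\Lambda+\lambda I)^{-1}$ for the realized design. The Bayes risk is therefore at least the minimum of its trace on the targets over the finitely many designs, identifiable or not. This minimum tends to the optimal $V$ as $\lambda\to0$.

**Disjoint Design.** This design labels every target once and gives each worker $\lfloor s\rfloor$ or $\lceil s\rceil$ controls. On it, the joint and two-stage estimators coincide. Averaging $(\ell-k_j)(1+1/k_j)$ gives MSE $1+1/s$ for integer $s$, and in general
$$\frac Vm\le(\ell-s)\Big(1+\frac1s\Big)+\frac{\ell}{4s\lfloor s\rfloor(\lfloor s\rfloor+1)}.\tag{3}$$

### 2.1 Charging the Error to Workers

For an answer $e$ by worker $j$ on target $i$, define
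$$R_e=R_i,\qquad f_e=R_i-G_{ij},\qquad t_e=G_{ij}/T_j,\qquad w_e=T_j(1-t_e).$$
For a control answer put $R_e=f_e=t_e=0$ and $w_e=T_j$. These quantities are nonnegative. By (1), $f$ sums to one at each target and $w$ sums to one at each worker. Given $A>0$, define the following sums over the answers of worker $j$:
$$\Phi_j=\sum f_e(R_e-1-A),\quad \zeta_j=\sum w_et_e,\quad \omega_j=\sum w_et_e^2,\quad \varepsilon_j=\sum(t_e-f_e-w_et_e).$$
Then $\zeta_j^2\le\omega_j\le\zeta_j\le1$, and
$$\sum_j\Phi_j=V-(1+A)n.\tag{4}$$

**Lemma 2.1.** *In any design, every term of $\varepsilon_j$ is nonnegative. If $T_j<A-1$ then, dropping the subscript $j$,*
$$\Phi\ge \ell T+\frac{A-\zeta}{T}+A\zeta-(2+T)\omega+(A-1-T)\varepsilon-\ell A-1.\tag{5}$$

*Proof.* Control terms vanish. For a target answer, lower the weight of its edge to $1-\lambda$, where $0<\lambda<1$. The new inverse is still entrywise nonnegative, and by Sherman–Morrison its $(i,j)$ entry is $G_{ij}-\lambda fw/(1-\lambda(f+w))$. Clearing the denominator and letting $\lambda\to1$ gives $G_{ij}(1-f-w)\ge fw$. This is $f\le t(1-w)$.

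Put $\delta=t-f$. Since $R_e=f+tT$,
$$f(R_e-1-A)=t(T-A)-(1+T)t(1-t)+\delta\big(A+1-(2+T)t\big)+\delta^2.$$
Drop $\delta^2$, and split $\delta$ into $wt$ and $\delta-wt\ge0$. The coefficient of the second part is at least $A-1-T$. Now sum, using $\sum t=\ell-1/T$ and $t(1-t)=wt/T$. $\square$

**Lemma 2.2.** *Assume $\ell\le4s^2(s-1)$. In an optimal design, let $\theta=\max_i\|g_i\|^2/R_i$ and $\tau=\max_jT_j$. Then, for all workers $j$,*
$$\theta\le1+\frac{\ell}{s(s-1)}+\frac{(1+\tau)s}{s-1},\qquad \ell T_j^2-2T_j\le\|g_j\|^2\le\theta(1+T_j).\tag{6}$$

*Proof.* The lower bound on $\|g_j\|^2$ is Cauchy–Schwarz applied to $\sum_{i\in\partial_j}G_{ij}=\ell T_j-1$. The upper bound follows from $\ell g_j=\sum_{i\in\partial_j}g_i$ and $R_i\le1+T_j$ for $i\in\partial_j$.

Remove a target attaining $\theta$ and replace its answers by controls. This conditions on its value, so the new design has error $V'=V-\theta$ and covariance $G'$ with $G'_{jj}\le\tau$. Write its information matrix as $\sum_e\beta_e\beta_e^\top$, with one term per answer. For an answer $e$ by worker $j$, let $h_e=\beta_e^\top G'\beta_e\le1$. Let $v_e$ be the target part of $G'\beta_e$, and $y_e$ its $j$th coordinate. Then
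$$\sum_e(1-h_e)=m(s-1)+1,\qquad\sum_e\|v_e\|^2=V',\qquad\sum_ey_e^2\le\sum_jG'_{jj}\le m\tau.$$
The original design had $K\ge1$, so at least $n-ms$ singletons remain. Their answers have $h_e=\|v_e\|^2=1$.

If $h_e<1$, we may replace $e$ by an answer on the removed target. This gives a design for the original problem with error
$$V'+\frac{\|v_e\|^2+y_e^2}{1-h_e}+1+G'_{jj},$$
which must be at least $V$. Multiplying by $1-h_e$ and summing over these answers,
$$(\theta-1-\tau)\big(m(s-1)+1\big)\le V-(n-ms)+m\tau.$$
Finally, (3) and the hypothesis give $V\le n+m\ell/s$. The bound on $\theta$ follows. $\square$

## 3 When are control items worth asking?

A rough calculation shows what to expect. Start from the disjoint design, arrange the workers in a long cycle, and let each trade one control for a second opinion on a target of the next. One target per worker has its variance roughly halved, a gain of about $1/2$. The variance of each estimated bias rises from $1/s$ to $1/\sqrt{s^2-1}$, which costs about $\ell/(2s^3)$ across the worker's targets. The two effects balance at $s^3=\ell$. We now prove that this threshold holds against all designs.

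### 3.1 Optimal Design Below the Cube Root

**Theorem 3.1.** *Assume $\ell>s^2(s+3)$, which holds whenever $s\le\ell^{1/3}-1$. Then, for every $m$:*

*(i). Every design has MSE at least $1+1/s$.*

*(ii). Equality holds if and only if every target is labeled once and every worker answers exactly $s$ controls.*

*Proof.* Take $A=\ell/s^2>s+3$, and let
$$\Phi_0=-(\ell-s)(A-1/s)=2As-\ell A-1.$$
By (4), $V-n(1+1/s)=\sum_j(\Phi_j-\Phi_0)$. We show that each term is nonnegative.

Suppose $T\ge A-1$. Since $R_e=f+T-w$, we have $f(R_e-1-A)\ge f(f-2)-fw\ge-1-w$, so $\Phi\ge-\ell-1$. This exceeds $\Phi_0$, because $A-1/s>3$, $\ell-s>3\ell/4$ and $\ell>4$.

Suppose $T<A-1$. Then (5) and $\omega\le\zeta$ give
$$T(\Phi-\Phi_0)\ge(1-\zeta)A(sT-1)^2+\zeta\big[A(sT-1)^2+AT-(1+T)^2\big]+T(A-1-T)\varepsilon.$$
The bracket is a quadratic in $T$ with leading coefficient $\ell-1$ and discriminant $A[4s(s+2)-A(4s-1)]$. The discriminant is negative, since $(s+3)(4s-1)\ge4s(s+2)$ for $s\ge1$. So the bracket is positive, which proves (i).

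Equality forces $\zeta=\varepsilon=0$ and $T=1/s$ for every worker. Every target answer then has $t=1$, $w=0$ and $f=1$. Hence all targets are singletons, and $k_jT_j=\sum w=1$ gives $k_j=s$. The converse is the calculation for the disjoint design. $\square$

**Remarks.** (i). For $\ell=100$ and $n=97m$, the only optimal design gives every worker three controls, however large $n$ is. No overlap between workers improves on the two-stage estimator.

(ii). For non-integer $s$, (3) shows that the disjoint design is within $O(s^{-3})$ of the optimal MSE.

### 3.2 Optimal Design Above the Cube Root

**Theorem 3.2.** *Fix $\ell\ge1000$ and $s$ with $\ell^{1/3}+2\le s<\ell$. For all sufficiently large $m$ with $n=m(\ell-s)$ an integer, every optimal design satisfies*
$$\frac Km\le\frac{100}{\sqrt{1-\ell^{1/3}/s}}\cdot\frac{\ell}{\sqrt n}.\tag{7}$$

*Proof.* We show that a design with more controls can be improved, either by moving one control or by moving four at once.

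*Step 1: bounds from optimality.* Let $P=\ell/(s(s-1))$. For $L\ge10$ we have $L^3\le(L-2.4)(L+1)(L+2)$, so
$$P\le(L-2.4)(L+2)/s\le L-2.4.$$
By (6), $\ell\tau^2\le2\tau+(L-1.4)(1+\tau)+1.1(1+\tau)^2$. If $\tau\ge1/9$, dividing by $\tau^2$ gives $L^3\le90L+2$, which is false. Hence $\tau<1/9$, and $\theta-1\le B:=P+5/4<L-1$. Also $L-1-B\ge0.15+(L-2.4)(s-L-2)/s$, which yields
$$1-\frac B{L-1}\ge\frac{1-L/s}{14}.\tag{8}$$

Suppose worker $j$ has a singleton $i$. Then $R_i=1+T_j$ and $\|g_i\|^2=\|g_j\|^2+2T_j+1$, so $\|g_j\|^2\le B(1+T_j)-T_j$. By (6), $\ell T_j^2\le B(1+T_j)+T_j$. If $T_j\ge1/L$, this gives $\ell\le B(L^2+L)+L<L^3$, a contradiction. Thus such a worker has
$$T_j<1/L,\qquad\|g_j\|^2\le B(1+1/L).\tag{9}$$

*Step 2: moving one control.* Let $k_j\ge1$, $i\notin\partial_j$ and $y=G_{ij}$. By Sherman–Morrison, deleting a control of $j$ raises $V$ by $\|g_j\|^2/(1-T_j)$. Assigning $i$ to $j$ then lowers it by
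$$\Big\|\frac{1-y}{1-T_j}\,g_j-g_i\Big\|^2\Big/\Big(R_i+\frac{(1-y)^2}{1-T_j}\Big).$$
Optimality therefore requires
$$(1-T_j)\|g_i\|^2\le R_i\|g_j\|^2+2\langle g_i,g_j\rangle.\tag{10}$$

*Step 3: many tested workers have singletons.* Suppose (7) fails along a sequence $m\to\infty$. With $\rho=m\ell/n\ge1$, this means $K>100\rho\sqrt{n/(1-L/s)}$. Let $\Gamma=\max_i\|g_i\|^2$. Some target has $r_i\le\rho$, so $\Gamma\ge\rho^{-2}$. By (1), $\|g_j\|^2\le\Gamma$ for all workers.

Call a target *heavy* if $\|g_i\|^2\ge3\Gamma/4$. For heavy $i$ we have $R_i\ge3/(4\rho^2L)$. By (1), $G_{ij}\ge R_i/\ell$ for $j\in\partial_i$, so these workers hold at most $\ell/R_i=O(1)$ controls. Next, $\sum_jk_j\langle g_i,g_j\rangle=\langle g_i,\mathbf 1\rangle\le\sqrt{n\Gamma}$. So workers with $\langle g_i,g_j\rangle>\Gamma/40$ hold at most $40\rho\sqrt n\le0.4K$ controls.

Let $J_i$ consist of the remaining workers with $k_j\ge1$. For large $m$ they hold at least $K/2$ controls, and by (10) they satisfy
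$$\tfrac89\|g_i\|^2\le R_i\|g_j\|^2+\Gamma/20.\tag{11}$$
If $r_i\ge2$, then $R_i\le\frac12+\frac19$ by (2), and (11) gives $\frac23\le\frac{11}{18}+\frac1{20}$, which is false. So every heavy target is a singleton.

Now let $i$ attain $\Gamma$, and put $J=J_i$. Since $R_i\le10/9$, (11) gives $\|g_j\|^2\ge0.755\,\Gamma$ for $j\in J$. As $\ell g_j=\sum_{i'\in\partial_j}g_{i'}$, each such worker has a heavy target, and hence a singleton.

*Step 4: moving four controls.* Draw four workers independently from $J$ with probabilities proportional to $k_j$, and index them by $a\in\mathbb Z_4$. For $a\ne b$, (1) gives $\mathbb E G_{ab}\le4/K$ and $\mathbb E\langle g_a,g_b\rangle\le4n/K^2$. By Markov's inequality, some choice has
$$\sum_{a\ne b}G_{ab}\le192/K=o(1),\qquad\sum_{a\ne b}\langle g_a,g_b\rangle\le96n/K^2.$$
These workers are distinct, because every $T_j\ge1/\ell$.

Let each worker $a$ trade a control for a singleton of worker $a+1$. By (2), this subtracts from $M$ the matrix $N$ equal to half the adjacency matrix of the 4-cycle. With $H=(G_{ab})_{a,b\in\mathbb Z_4}$, the new worker covariance is
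$$G'_{jj'}=G_{jj'}+\sum_{a,b}G_{ja}Z_{ab}G_{bj'},\qquad Z=N+NHN+NHNHN+\cdots.$$
By (9), $H\le I/L+o(1)$ entrywise. All positive powers of $N$ have entries at most $1/2$, and odd powers have zero diagonal. So the series converges, all $Z_{ab}\le1$, and $Z_{aa}\le\frac{1}{2L(1-L^{-2})}+o(1)$.

We update $\sum_iR_i$ in (2) in two stages. Replacing $G$ by $G'$ adds $\sum_{a,b}Z_{ab}\langle g_a,g_b\rangle$. Updating the sets $\partial_i$ of the four shared targets then adds
$$-2-\tfrac14\sum_a\big(G'_{aa}+G'_{a+1,a+1}-2G'_{a,a+1}\big)\le-2.$$
By (9) and (8), the total change is at most
$$\frac{2B}{L-1}-2+\frac{96n}{K^2}+o(1)\le\Big(0.0096-\frac17\Big)(1-L/s)+o(1).$$
This is negative for large $m$, contradicting optimality. $\square$

**Remarks.** (i). The bound $O(\ell/\sqrt n)$ of Liu et al. (2013) thus extends from regular assignments with $m=n$ to the unrestricted optimum, for every $s\ge(1+\epsilon)\ell^{1/3}+2$ with fixed $\epsilon>0$.

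(ii). Since $K/m\le s$, for $\ell\ge1000$ and any fixed ratio $n/m$, optimal designs for a large crowd average fewer than $\ell^{1/3}+2$ controls per worker. Theorem 3.1 with $s=\lfloor\ell^{1/3}\rfloor-1$ shows that they can need more than $\ell^{1/3}-2$.

### 3.3 Optimal Design in the Critical Window

Put $u_e=1/r_i$ for an answer on target $i$, and $u_e=0$ for a control. Define the *spare load* and *overlap* of worker $j$ by summing over that worker's answers:
$$s_j=\sum(1-u_e),\qquad q_j=\frac2{s_j}\sum u_e(1-u_e)\in[0,1].$$
The $s_j$ average to $s$. We have $q_j=0$ when all of the spare load is on controls, and $q_j=1$ when all of it is on targets labeled exactly twice. With $x=s-\ell^{1/3}$, define
$$\big(q(x),\Psi(x)\big)=\begin{cases}(0,\ 0),&x\le-\frac38,\\[2pt] \big(\frac12+\frac43x,\ (x+\frac38)^2\big),&|x|\le\frac38,\\[2pt] \big(1,\ \frac32x\big),&x\ge\frac38.\end{cases}$$

**Theorem 3.3.** *In (i) and (ii), let $m\to\infty$ and then $\ell\to\infty$, with $x$ in a fixed bounded interval.*

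*(i). The optimal MSE is $1+1/s-(\Psi(x)+o(1))/\ell$.*

*(ii). Every optimal design satisfies*
$$\frac1m\sum_j|s_j-L|=O(1),\qquad\frac1m\sum_jq_j=q(x)+o(1),\qquad\frac1m\sum_jq_j(1-q_j)=o(1).$$

*(iii). There is an absolute constant $C$ such that, for integer $s\le L-\frac38-C/L$ and every $m$, the disjoint design is the only optimal design.*

*Proof.* Write $\Delta=V/m-(\ell-s)(1+1/s)$ and
$$F_x(q)=\tfrac9{16}q^2-\tfrac32\big(x+\tfrac38\big)q.$$
The minimum of $F_x$ on $[0,1]$ is $-\Psi(x)$, attained at $q(x)$.

*Lower bound.* In an optimal design, (6) gives $L^3\le(L+O(1))(1+1/\tau)^2$. Hence $1/T_j\ge L-O(1)$ for all $j$. By (1), $t_e\ge u_e$, so
$$\gamma_j:=\sum(t_e-u_e)=s_j-1/T_j\ge0,\qquad\sum_j\gamma_j=O(m).$$
In particular $s_j\ge L-O(1)$, which gives the first claim in (ii).

Recall that $\zeta=T\sum t(1-t)$ and $\omega-\zeta/2=T\sum t(1-t)(t-\frac12)$. The function $t(1-t)$ is 1-Lipschitz on $[0,1]$, and each answer has either $u\le\frac12$ or $u=t=1$. Therefore
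$$|\zeta_j-q_j/2|\le2T_j\gamma_j,\qquad\omega_j\le\zeta_j/2+T_j\gamma_j.\tag{12}$$
Take $A=L+\alpha$ with $\alpha$ bounded. Applying AM–GM in (5),
$$\Phi\ge2\sqrt{\ell(A-\zeta)}+A\zeta-(2+T)\omega+(A-1-T)\varepsilon-\ell A-1.\tag{13}$$
The first term equals $2L^2+L(\alpha-\zeta)-(\alpha-\zeta)^2/4+O(1/L)$. Dropping $\varepsilon$ and using (12),
$$\Phi_j\ge2L^2+L\alpha-\ell A-1-\frac{\alpha^2}4+\Big(\frac{3\alpha}4-\frac9{16}\Big)q_j+\frac{q_j(1-q_j)}{16}-O\Big(\frac{1+\gamma_j}L\Big).$$
Let $\bar q$ be the mean of $q_j$, and $S$ the mean of $q_j(1-q_j)$. Averaging, and using (4) and $\ell/s=L^2-Lx+x^2+O(1/L)$,
$$\Delta\ge-\Big(x+\frac\alpha2\Big)^2+\Big(\frac{3\alpha}4-\frac9{16}\Big)\bar q+\frac S{16}-O(1/L).$$
The choice $\alpha=\frac32\bar q-2x$ gives
$$\Delta\ge F_x(\bar q)+S/16-O(1/L).\tag{14}$$

*Two building blocks.* Fix an integer $d\ge3$; constants in this step may depend on $d$. Let $s'=L+x'$ be a multiple of $1/d$, with $x'$ bounded. Choose $c\in\{0,\dots,d-1\}$ so that $\kappa=s'-c(1-1/d)$ is an integer. Give each worker $k$ controls, $D$ targets with two labels, $c$ targets with $d$ labels, and singletons for the rest. The *tested* block has $(k,D)=(\kappa,0)$, and the *shared* block has $(k,D)=(1,2\kappa-2)$. Both have spare load $s'$. They exist with arbitrarily large girth, since every finite multigraph has finite covers of arbitrarily large girth.

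In either block $M=s'I-W$, where $W$ is nonnegative, with zero diagonal and row sums $s'-k\le s'-1$. Thus $T_j=\sum_{p\ge0}(W^p)_{jj}/s'^{\,p+1}$ converges uniformly over blocks. As the girth grows, it tends to its value on the universal cover.

On the cover, $W$ is half the adjacency operator of a $D$-regular forest, which contributes norm at most $\sqrt D$, plus an operator of norm at most $d$. Let $z=\sum u_e(1-u_e)=D/4+O(1)$. Then $(W^2)_{jj}=z$. Closed walks of length three stay within one $d$-label target, so $(W^3)_{jj}=O(1)$. Also
$$(W^4)_{jj}=\frac{2D^2-D}{16}+O(L^{3/2})=2z^2+O(L^{3/2}).$$
Bounding higher powers by $(\sqrt D+d)^p$, for large enough girth the mean $\bar T$ of the $T_j$ is
$$\bar T=1/s'+z/s'^3+2z^2/s'^5+O(L^{-7/2}).$$
By (2) and $\sum u_e^2=\ell-s'-z$, the error per worker is at most $(\ell-s'-z)(1+\bar T)+(s'\bar T-1)$. Here the last term is $\operatorname{tr}(WM^{-1})$ per worker, which bounds the terms with $j\ne j'$. Subtracting $(\ell-s')(1+1/s')$ leaves at most
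$$-(3x'+1)\,z/L+2(z/L)^2+O(L^{-1/2}).$$
This is $o(1)$ for the tested block and $-\frac32x'+o(1)$ for the shared block.

*Upper bound.* Let $q=q(x)$. Place a fraction $1-q$ of the workers in copies of the tested block with $x'=x-\frac34q$. Place the rest in copies of the shared block with $x'=x+\frac34(1-q)$. Each value of $x'$ is realized on average by mixing the two nearest admissible values. For divisibility, set aside a number of workers bounded independently of $m$. Give them only controls and singletons, in amounts that make the total number of targets $n$.

The values $x'$ have mean $x$ and variance $\frac9{16}q(1-q)+O(d^{-2})$. Moreover, $(\ell-s')(1+1/s')$ equals an affine function of $x'$ plus $x'^2+O(1/L)$. Hence
$$\Delta\le\tfrac9{16}q(1-q)-\tfrac32q\big(x+\tfrac34(1-q)\big)+O(d^{-2})+o(1)=F_x(q)+O(d^{-2})+o(1).$$
Since $d$ is arbitrary, this and (14) prove (i). They also prove (ii), because $F_x(\bar q)\ge F_x(q)+\frac9{16}(\bar q-q)^2$.

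*Part (iii).* Theorem 3.1 covers $x\le-1$, and so covers bounded $\ell$ if $C$ is large. Let $\ell$ be large and $-1\le x\le0$, and consider an optimal design. Take $A=\ell/s^2$ and $\Phi_0$ as in Theorem 3.1. Then $A-s=-3x+O(1/L)$, and
$$2\sqrt{\ell(A-\zeta)}\ge2As-s\zeta-\big(\tfrac14+O(1/L)\big)\zeta^2.$$
Both $u$ and $f$ sum to one at each target, so $\sum_j\gamma_j=\sum_j(\zeta_j+\varepsilon_j)$. Summing (13), and using $\zeta^2\le\omega$ and (12),
$$m\Delta\ge\big(-3x-\tfrac98-O(1/L)\big)\sum_j\zeta_j+\big(L-O(1)\big)\sum_j\varepsilon_j.$$
Both coefficients are positive for large $C$, while the disjoint design has $\Delta=0$. So all $\zeta_j$ and $\varepsilon_j$ vanish, and as before every target is a singleton. Strict convexity of $(\ell-k)(1+1/k)$ then forces $k_j=s$. $\square$

**Remarks.** (i). Inside the window, treating all workers alike is suboptimal. A fraction $\frac12+\frac43x$ of them have overlap near $1$, and almost all the others have overlap near $0$. Part (i) also shows that the constant $3/8$ in part (iii) is sharp.

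(ii). Overlap near $0$ means that the spare load goes to controls, or to targets with so many labels that they act as controls. Part (ii) does not distinguish the two. The tested block uses true controls for all but $O_d(1)$ of each worker's spare load.

## 4 An Exact Example

The threshold is already visible at moderate budgets. For integer $s\le\ell/2$, give every worker $k\ge1$ controls and $D=2(s-k)$ twice-labeled targets, with singletons for the rest. As the girth grows, (2) and the resolvent of the $D$-regular tree give
$$\mathrm{MSE}\to1+T-\frac{s-k+1-kT}{2(\ell-s)},\qquad T=\frac{2(D-1)}{(D-2)s+D\sqrt{s^2-D+1}}.$$
For $\ell=100$, where $\ell^{1/3}\approx4.64$, the two extreme choices change places between $s=4$ and $s=5$.

| $s$ | 2 | 3 | 4 | 5 | 10 | 30 |
|---|---|---|---|---|---|---|
| MSE with $k=s$ | **1.500** | **1.333** | **1.250** | 1.200 | 1.100 | 1.033 |
| MSE with $k=1$ | 1.570 | 1.366 | 1.259 | **1.194** | **1.050** | **0.820** |

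## 5 Conclusion

In a large job, the value of control questions depends on the number of spare answers per worker. Below $\ell^{1/3}$ these should go to controls, and above it almost all should go to targets. Near the threshold the optimal structure changes abruptly, although the MSE at stake there is only of order $1/\ell$. Our results assume that the bias-only model is correct. Unequal variances or misspecification may move the threshold, and we leave those cases open.
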